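# WHEN IS ONE SAMPLED ROLLOUT ENOUGH FOR ACTION CHUNKING UNDER LATENCY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An action-chunking system consists of a generator, which returns future actions after a delay, and a meta policy, which decides when to call it. The generator is usually trained to imitate an expert and then frozen. We bound what this costs relative to the best *jointly designed* generator and meta policy. Our generator samples one expert rollout per call. Our meta policy relaunches with a probability given by an explicit discrepancy between the real and the sampled world.

For time-invariant linear-quadratic control with conditionally centered disturbances of constant conditional covariance, this pair has at most 6 times the optimal regret under any constant latency, and at most 12 times under any i.i.d. latency. These bounds hold in every dimension and on the same single worker. For tracking an arbitrary exogenous process in a metric or quadratic loss, with a price per call and unrestricted chunk length, the pair at latency $m$ is within a factor 4 of every system with latency $2m-1$. For $m\ge2$, no constant is possible against latency $2m-2$. With optimal timing, the factors 6 and 4 become 4 and 2, and both are sharp.

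These guarantees assume exact sampling. For metric tracking of a delayed expert, we also bound the cost of an imperfect model through its KL divergence. Replacing the sample by its mean, or not monitoring the world between calls, can cost an unbounded factor.

## 1 INTRODUCTION

Generative robot policies predict a chunk of actions in each inference call (Zhao et al., 2023; Chi et al., 2025). A call takes several control steps, during which the robot executes its old buffer (Black et al., 2025a). If calls cannot be cancelled, launching one also delays the response to whatever is observed next.

Anonymous (2027) formalizes this trade-off, shows that value can be non-monotonic in the launch time, and learns a Wait/Launch policy for a frozen generator by fitted Q-iteration. That work measures sub-optimality against the best pair of generator and meta policy. Its bound contains a term $\mathcal B_{\rm exp}$, equal to the horizon $H$ times a sum of total variation distances between the expert's rollout distribution and the optimal generator. More data does not reduce this term. If the optimal generator is deterministic and the rollout distribution has no atoms, the term equals $H^2$ and the bound is vacuous.

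A real obstacle lies behind this term. The best chunk depends on which events will trigger a relaunch, and the best trigger depends on the chunk. An imitation policy is trained with no knowledge of the trigger. This leads to our central question:

*How close can a frozen imitation policy come to the jointly optimal system, and which launch rule gets it there?*

We answer this question for tracking an exogenous process, and for control problems that reduce to such tracking. The argument rests on a symmetry. A sampled rollout and the real future are independent copies of each other. If they separate, then any competing system must incur loss or make a call in at least one of the two worlds. By symmetry, half of that expense falls in the real world. Our contributions are as follows.

- **An explicit launch rule.** Algorithm 1 uses no value function. It is within a constant factor of the joint optimum on the same worker whenever the cost of a call, including the cost of blocking the worker, is comparable across states (Theorem 1). This condition holds in time-invariant linear-quadratic control with conditionally centered disturbances of constant conditional covariance. There the factors are 6 for constant latency and 12 for i.i.d. latency (Corollary 1).

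- **The exact price of freezing.** For metric or quadratic tracking of any process, a sampler with latency $m$ and suitable timing needs at most twice the loss and twice the calls of any system with latency $2m-1$ (Theorem 2). Neither 2 nor $2m-1$ can be improved. In the linear-quadratic problem with equal constant latencies, the sharp factor is 4 (Theorem 3, Corollary 1).

- **Necessity and robustness.** A conditional-mean generator can lose a factor of order $H^{1/3}$ under every launch rule. A system that does not monitor the world can lose a factor of order $H^{1/2}$ under every generator (Proposition 1). For metric tracking of a delayed expert, imitation error costs a constant number of calls per nat (Theorem 4).

## 2 RELATED WORK

**Real-time action chunking.** Black et al. (2025a;b) condition a new chunk on the actions executed during inference. Zhu et al. (2026) bound the value of a delayed chunk policy in terms of an assumed delayed optimality gap. Comparing imagined and real observations is an existing empirical idea: Wang et al. (2026) train a verifier for this comparison, and Chen et al. (2026) use it to select among sampled chunks. We take the single-worker protocol, the rollout generator and the joint benchmark from Anonymous (2027). We know of no earlier constant-factor guarantee against that benchmark.

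**Event-triggered estimation and control.** Åström & Bernhardsson (2002) showed the benefit of state-dependent sampling. Optimal threshold structures are known under symmetry assumptions on the source (Lipsa & Martins, 2011; Nayyar et al., 2013). For one non-preemptive channel with random delay, optimal samplers are known for scalar Wiener and Ornstein–Uhlenbeck processes (Sun et al., 2020; Ornee & Sun, 2021). Our Lemma 1 adapts the way these papers split a cycle into transmission and waiting. Soleymani et al. (2023) study vector Gauss–Markov plants, and Etcibasi et al. (2026) study scalar plants with symmetric disturbances and fixed delay. Both obtain their triggers by dynamic programming. Our guarantee is approximate, but its trigger is in closed form, and it allows vector plants, skewed or multimodal disturbances, and random blocking latency together.

**Sampling and online algorithms.** The factor 2 for a single sampled prediction is classical (Cover & Hart, 1967; Blau & Michaeli, 2018). Sampled scenarios and posterior symmetry are established tools in stochastic and online optimization (Gupta et al., 2004; Kesselheim et al., 2026). Our rule borrows rent-or-buy balancing (Karlin et al., 1988) in a memoryless form (Meyerson, 2001). Han et al. (2015) used an exponential trigger for a different purpose, to preserve Gaussian posteriors. Comparison with a slower benchmark follows Kalyanasundaram & Pruhs (2000). The new step here is to carry the factor 2 through an adaptively timed sequence of calls, against a competitor whose chunks anticipate its own trigger and whose calls block one another.

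## 3 JOINT DESIGN OF ACTION GENERATION AND LAUNCH TIMING

The *world* is a process $W=(W_0,\dots,W_{H+1})$ with law $P$. The coordinate $W_t$ is observed at the start of step $t\in\{0,\dots,H\}$, and $W_{H+1}$ is never observed. The law $P$ is arbitrary, but it does not depend on the actions. For example, $W$ may be the motion of an object or the disturbances acting on a plant. All spaces are standard Borel and all maps are measurable.

The expert's action at step $t$ is $U_t=U_t(W)$. Executing $a_t$ costs $d_t(a_t,U_t)\ge0$. We put $d_t\equiv0$ for $t>H$.

**Assumption 1 (Loss).** *For each $t$, some action $a$ has $\mathbb E\,d_t(a,U_t)<\infty$. Moreover, one of the following holds.*

*(a) There is $\rho\ge1$ such that, for all $t$, all actions $a$ and all expert actions $u,v$,*
$$d_t(u,v)+d_t(v,u)\le2\rho\,\big(d_t(a,u)+d_t(a,v)\big).$$

*(b) For all $t$, $d_t(a,u)=(a-u)^\top\Lambda_t(a-u)$ with $\Lambda_t\succeq0$. In this case we set $\rho=1$.*

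Every metric satisfies (a) with $\rho=1$. Condition (a) is also necessary for a sampler to be competitive in every world. Indeed, suppose the expert's action is unobserved and uniform on $\{u,v\}$. A sample loses at least $(d(u,v)+d(v,u))/4$, while the action $a$ loses $(d(a,u)+d(a,v))/2$.

**Interaction protocol.** A prefill chunk $z^0$ is computed from $W_0$ and is available immediately. We write $\tau_0=\Delta_0=0$. Later calls are launched at times $1\le\tau_1<\tau_2<\dots\le H$. Their latencies $\Delta_i$ are i.i.d. copies of a nonnegative integer variable $\Delta$, independent of the world and of the system's random seed. Let $p_y=\mathbb P(\Delta=y)$.

The worker is *busy* at steps $\tau_i<r<\tau_i+\Delta_i$ and *free* otherwise. At a free step $r$, a system may launch one call. This decision and the resulting chunk $z^i$ may depend on $W_{\le r}$, the seed and the latencies of earlier calls. The chunk is executed from time $\tau_i+\Delta_i$ until the next return. We allow the buffer update to align the chunk with its return time, and write $z^i(y)$ for the chunk used when $\Delta_i=y$.

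A finite chunk length is modeled by a deadline $G\in\mathbb N\cup\{\infty\}$, with $G\ge\max\{1,\Delta\}$ almost surely. A launch is compulsory once $G$ steps have passed since the previous one. The deadline applies to all systems.

**Objective.** Given a price $c\ge0$ per call, a system $\pi$ has cost
$$J(\pi)=\mathrm{Loss}(\pi)+c\,\mathrm{Calls}(\pi),\qquad \mathrm{Loss}(\pi)=\mathbb E\sum_{t=0}^Hd_t(a_t,U_t).$$
Here $\mathrm{Calls}$ is the expected number of launches after the prefill. Let $J^\star$ be the infimum of $J$ over all systems, with $P$ known. The case $c=0$ is included, and there the only reason to wait is to keep the worker free.

**The rollout generator.** When launched at time $s$, the rollout generator draws an *imagined world* $W'\sim P(\cdot\mid W_{\le s})$, conditionally independently of everything else. It returns the chunk $(U_t(W'))_t$. This is a perfectly trained generative imitation policy.

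Let $J^\dagger$ be the infimum of $J$ over meta policies when this generator is frozen. Meta policies may inspect $W'$ once the call returns. If only the chunk is exposed, they can draw $W'$ from its conditional law given the chunk and $W_{\le s}$, which leaves the joint law unchanged.

## 4 WHY SAMPLING AND MONITORING MATTER

Two simpler designs are natural. The *mean generator* returns $\mathbb E[U_t\mid W_{\le s}]$, which is optimal for squared loss under every fixed schedule. A *self-scheduled* system chooses each launch time at the preceding launch, as an adaptive execution horizon does. Both can fail on a counting process.

**Proposition 1.** *Let $H=k^6$ for an integer $k\ge2$. Let $W_1,\dots,W_H$ be i.i.d. Bernoulli$(1/H)$, and let $U_t=W_1+\dots+W_t$. Take squared loss, $\Delta=1$, $c=1$ and $G=\infty$. Then $J^\star\le2$, whereas:*

1. *the mean generator has $J\ge H^{1/3}/128$ under every meta policy;*
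2. *every self-scheduled system has $J\ge H^{1/2}/4$.*

The proof is in Appendix B. The mean generator hedges against a jump that would trigger a relaunch anyway, and it pays for the hedge at every quiet step. A sampled rollout is usually correct for a long time, and its errors are easy to detect. By Theorem 1 below, our rule has $J\le8$ on this instance.

## 5 A LAUNCH RULE FOR A FROZEN SAMPLER

### 5.1 Comparing the Real and Imagined Worlds

Let $\delta_t(u,v)=\frac12(d_t(u,v)+d_t(v,u))$. For two worlds $w,w'$, draw independent continuations $V\sim P(\cdot\mid w_{\le r})$ and $V'\sim P(\cdot\mid w'_{\le r})$. Define
$$D_r(w,w')=\sum_yp_y\,\mathbb E\,\delta_{r+y}\big(U_{r+y}(V),U_{r+y}(V')\big),\qquad \phi_r(w)=\tfrac12D_r(w,w).$$
The *score* is
$$e_r(w,w')=\big(D_r(w,w')-\phi_r(w)-\phi_r(w')\big)_+ ,$$
with $e_r=0$ for $r>H$. It is symmetric, depends only on the histories up to time $r$, and vanishes when they agree.

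The score is a version of the energy distance (Székely & Rizzo, 2013) between the two forecasts of the expert's action one latency ahead. For quadratic loss it is the squared distance between the forecast means. It therefore requires only a regression on expert data.

A call launched at $s$ leaves the system unable to react while the worker is busy. We measure this by the *blocking cost*
$$b_s=\sum_{j\ge1}\mathbb P(\Delta>j)\;\mathbb E\big[e_{s+j}(W,W')\mid W_{\le s}\big],$$
where $W'$ is an independent continuation of $W_{\le s}$.

**Assumption 2 (Comparable launch costs).** *There are $\gamma\ge1$ and deterministic numbers $\theta_1\ge\dots\ge\theta_H\ge0$ such that, almost surely for each $r$,*
$$\theta_r\le c+b_r/2\qquad\text{and}\qquad c+b_r\le\gamma\,\theta_r .$$

The assumption holds in each of the following cases:

- If $\Delta\le1$, take $\theta_r=c$ and $\gamma=1$.
- If $b_r$ is deterministic and nonincreasing, take $\theta_r=c+b_r/2$ and $\gamma=2$.
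- If $b_r\le\bar b$ and $c>0$, take $\theta_r=c$ and $\gamma=1+\bar b/c$.

> **Algorithm 1: Sample, compare, relaunch**
>
> 1. Draw $W'\sim P(\cdot\mid W_0)$ and prefill the buffer with $U(W')$.
> 2. At each free step $r\ge1$, launch with probability $1-\exp(-e_r(W,W')/\theta_r)$. At the deadline, launch with probability one.
> 3. On a launch at $r$, call the rollout generator and replace $W'$ by its new sample from $P(\cdot\mid W_{\le r})$.

When $\theta_r=0$, we read $\exp(-e/\theta_r)$ as $\mathbb 1\{e=0\}$.

### 5.2 Performance Against the Joint Optimum

**Theorem 1 (Same worker, same latency).** *Under Assumptions 1 and 2, the following bounds hold.*

| | Constant latency | I.i.d. latency |
|---|---|---|
| Algorithm 1 | $J\le2(\gamma+1)\rho\,J^\star$ | $J\le4(\gamma+1)\rho\,J^\star$ |
| Best meta policy | $J^\dagger\le2\gamma\rho\,J^\star$ | $J^\dagger\le2(\gamma+1)\rho\,J^\star$ |

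The proof is in Appendix C.2. The factors depend on the instance only through $\gamma$ and $\rho$. The score need not be exact: using any symmetric score within a factor $\alpha\ge1$ of $e_r$ multiplies the bounds for Algorithm 1 by at most $2\alpha^2$.

A worker that is about twice as fast removes Assumption 2. Suppose every call returns within $m\ge1$ steps; the latency may now depend on the state. Allow launches only at times $jm$, and treat the actions at times $[(j+1)m,(j+2)m)$ as one block decided at time $jm$. The *grid rule* is Algorithm 1 on this block problem, with $\theta=c$. Let $J^\star_{2m-1}$ be the optimal cost with constant latency $2m-1$ and arbitrarily many workers.

**Theorem 2 (Every world).** *Suppose Assumption 1 holds, $G=\infty$, and the rollout generator runs on one worker with latency at most $m$.*

1. *The grid rule satisfies $J\le4\rho\,J^\star_{2m-1}$.*
2. *Let $\pi$ be any system with finite loss, constant latency $2m-1$ and any number of workers. Some meta policy for the rollout generator satisfies both*
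$$\mathrm{Loss}\le2\rho\,\mathrm{Loss}(\pi)\qquad\text{and}\qquad \mathrm{Calls}\le2\,\mathrm{Calls}(\pi).$$

### 5.3 Sharpness

**Theorem 3 (Lower bounds).** *The following hold with $G=\infty$, expert actions in $\{0,1\}$, and either of the losses $|a-u|$ and $(a-u)^2$.*

1. *For every $\gamma\in[1,2]$ and $\eta>0$, some constant-latency instance satisfies Assumption 2 with this $\gamma$ and has $J^\dagger>(2\gamma-\eta)J^\star$. For $\gamma=1$ its latency is 1, and for $\gamma=2$ it has $c=0$.*
2. *For every $m\ge2$, there is a world in which one worker with any constant latency at most $2m-2$ achieves zero loss with at most one call. In that world, the rollout generator on one worker with latency $m$ has loss at least $(m+1)^{-3}$ under every meta policy.*

Part 1 shows that $2\gamma$ in Theorem 1 is exact for $\gamma\in[1,2]$, and that the factor 2 in Theorem 2 is exact. Part 2, with $c$ small, shows that $2m-1$ cannot be lowered. Since $m\le2m-2$, it also shows that Theorem 1 fails without a condition such as Assumption 2. Both bounds apply to every meta policy, so better learning of launch times cannot remove them.

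### 5.4 Imitation Error

Now let the generator sample from the conditional distributions of a model $\widehat P$. We treat experts with a reaction delay, meaning that $U_t$ is a function of $W_{\le(t-2m+1)_+}$. The expert's actions in a block are then determined when that block is decided.

The *accumulation rule* sums the distances between buffered and expert actions over the blocks since the last launch, including the block being decided. It launches when this sum reaches $c$.

**Theorem 4 (Imperfect generator).** *In the setting of Theorem 2, suppose each $d_t$ is a metric, $c>0$, and the expert has this reaction delay. For every model $\widehat P$ and every $\lambda\in(0,4)$, the accumulation rule satisfies*
$$J\le c+\frac{4}{1-\lambda/4}\left(J^\star_{2m-1}+\frac c\lambda\,\mathrm{KL}(P\,\|\,\widehat P)\right).$$

The divergence is the excess log-loss of the model on whole trajectories. The bound has no further dependence on the horizon or on the range of the loss.

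## 6 APPLICATIONS TO CONTROL

### 6.1 Linear-Quadratic Control

Consider the plant $x_{t+1}=Ax_t+Bu_t+w_{t+1}$ with fixed $x_0$ and observed state. Assume only that
$$\mathbb E[w_{t+1}\mid w_{\le t}]=0,\qquad \mathbb E[w_{t+1}w_{t+1}^\top\mid w_{\le t}]=\Sigma .$$
Inputs are square-integrable. The total cost is
$$\sum_{t=0}^H(x_t^\top Qx_t+u_t^\top Ru_t)+x_{H+1}^\top Sx_{H+1},$$
where $Q,R,S\succeq0$ and $S$ solves the Riccati equation
$$S=Q+A^\top SA-K^\top\Lambda K,\qquad \Lambda=R+B^\top SB\succ0,\qquad K=\Lambda^{-1}B^\top SA .$$
The expert is the optimal instantaneous feedback $u=-Kx$. *Regret* is expected cost in excess of the expert's, and $J$ is regret plus $c\,\mathrm{Calls}$.

The rollout generator draws future disturbances and simulates the plant from the current state. The simulation uses the buffered inputs until the return time and the expert's feedback afterwards. Let $x'_r$ be the simulated state. Define
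$$M_r=\sum_{0\le y\le H-r}p_y\,(KA^y)^\top\Lambda\,KA^y,\qquad \Sigma_j=\sum_{i=0}^{j-1}A^i\Sigma (A^i)^\top .$$

**Corollary 1.** *In this problem, run Algorithm 1 with*
$$e_r=(x_r-x_r')^\top M_r(x_r-x'_r),\qquad \theta_r=c+\sum_{j\ge1}\mathbb P(\Delta>j)\operatorname{tr}(M_{r+j}\Sigma_j).$$
*For every $c\ge0$, it has $J\le6J^\star$ under constant latency and $J\le12J^\star$ under i.i.d. latency. Under constant latency, $J^\dagger\le4J^\star$, and the factor 4 is best possible.*

The matrix $A$ may be unstable, and the disturbances may be skewed or multimodal. The trigger uses their law only through $\Sigma$. The threshold $\theta_r$ is the price of a call plus the error expected to build up while the worker is blocked.

### 6.2 Exact Imitation in an Arbitrary MDP

**Corollary 2.** *Fix a deterministic, possibly history-dependent expert in any finite-horizon MDP, and let $G=\infty$. Suppose some system with constant latency $2m-1$ executes the expert's actions almost surely, using $N$ calls in expectation. Then the rollout generator, on one worker with latency at most $m$ and with a suitable meta policy, does so using at most $2N$ calls in expectation.*

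In particular, it attains the expert's value for every reward function.

## 7 CONCLUSION

In the tracking and linear-quadratic problems studied here, a generator need not be designed together with its launch rule. One sampled rollout per call, with an explicit comparison between the real and imagined worlds, comes within a constant factor of the joint optimum. For arbitrary worlds this takes a worker about twice as fast, and that speedup is necessary.

The guarantees are multiplicative, so learning the timing can still help. They do not cover arbitrary rewards with action-dependent dynamics, except through exact imitation. We have not shown that the constants for Algorithm 1, or those for random latency, are optimal.

## A PROOFS AND DETAILS FOR SECTION 3

We first move the loss from execution times to decision times. Fix a system and a step $r$, and let $i$ be the last launch at or before $r$. The system's *plan* at $r$ is the vector $\zeta_r=(\zeta_r^y)_y$ given by
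$$\zeta_r^y=\begin{cases}z^i(y)_{r+y},&r<\tau_i+\Delta_i,\\ z^i(\Delta_i)_{r+y},&r\ge\tau_i+\Delta_i.\end{cases}$$
For a fixed plan $\zeta$, put
$$\ell_r(w,\zeta)=\sum_yp_y\,\mathbb E\big[d_{r+y}(\zeta^y,U_{r+y})\mid W_{\le r}=w_{\le r}\big].$$

**Lemma 1.** *Every system satisfies*
$$\mathrm{Loss}=\sum_{t}\mathbb P(\Delta>t)\,\mathbb E\,d_t(z^0_t,U_t)+\sum_{r=0}^H\mathbb E\,\ell_r(W,\zeta_r).$$

*Proof.* Let $N$ be the number of launches. Append a fictitious launch at $\tau_{N+1}=\max\{H+1,\tau_N+\Delta_N\}$, with latency $\Delta_{N+1}$. On the event $\{i\le N\}$, chunk $i$ is executed during $[\tau_i+\Delta_i,\tau_{i+1}+\Delta_{i+1})$. Split this interval at $\tau_i+\Delta_i+\Delta_{i+1}$. The loss of the chunk is then
$$\sum_{r=\tau_i}^{\tau_i+\Delta_{i+1}-1}d_{r+\Delta_i}\big(z^i(\Delta_i)_{r+\Delta_i},U_{r+\Delta_i}\big)+\sum_{r=\tau_i+\Delta_i}^{\tau_{i+1}-1}d_{r+\Delta_{i+1}}\big(z^i(\Delta_i)_{r+\Delta_{i+1}},U_{r+\Delta_{i+1}}\big).$$

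For $i=0$, the first sum gives the first term of the lemma. For $i\ge1$, the pair $(\Delta_i,\Delta_{i+1})$ is i.i.d. and independent of $W$, $\{i\le N\}$, $\tau_i$ and $z^i(\cdot)$ jointly. We may therefore swap the two latencies in the first sum without changing its expectation.

Apart from the startup term, the expected loss of chunk $i$ is now the expectation of
$$\mathbb 1\{i\le N\}\sum_{r=\tau_i}^{\tau_{i+1}-1}d_{r+\Delta_{i+1}}\big(\zeta_r^{\Delta_{i+1}},U_{r+\Delta_{i+1}}\big).$$
The latency $\Delta_{i+1}$ is independent of the world, the indicator, the summation limits and these plans. Average over it and sum over $i$. Finally, given the seed and all latencies, $\zeta_r$ is a function of $W_{\le r}$. Conditioning on these variables yields $\ell_r(W,\zeta_r)$. □

## B PROOF FOR SECTION 4

*Proof of Proposition 1.* Write $\varepsilon=1/H$. Consider the system that prefills zeros, launches whenever $W_r=1$, and returns the constant chunk $U_r$. It executes $U_{t-1}$ at time $t\ge1$. Its expected loss and its expected number of calls both equal $\varepsilon H=1$. Hence $J^\star\le2$.

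For the lower bounds, divide $\{1,\dots,H\}$ into windows $(q,q+n]$. A window that contains a launch costs at least 1. In a window without a launch, all actions come from one chunk launched at or before $q$.

For the mean generator take $n=k^4$. In a window without a launch, the actions are $x+\varepsilon j$ for $j=1,\dots,n$ and some real $x$. They span less than $1/4$. At most $n/4+1\le n/2$ of them are within distance $\varepsilon n/8$ of an integer. The targets are integers, so the loss is at least $(n/2)(\varepsilon n/8)^2=1/128$. There are $k^2$ windows.

For a self-scheduled system take $n=k^3$. Whether the window contains a launch is determined by $W_{\le q}$ and the seed. If it contains none, its conditional expected loss is at least
$$\sum_{j=1}^n\operatorname{Var}(U_{q+j}\mid W_{\le q})=\varepsilon(1-\varepsilon)\,\frac{n(n+1)}2\ge\frac14 .$$
There are $k^3$ windows. □

## C PROOFS AND DETAILS FOR SECTION 5

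### C.1 Supporting Lemmas

Define the *excess loss* of a plan by $g_r(w,\zeta)=\rho\,\ell_r(w,\zeta)-\phi_r(w)$. By Assumption 1, $\phi_r(W)$ is integrable.

**Lemma 2 (Two-world inequality).** *We have $g_r\ge0$. Let $W,W'$ be independent continuations of a common history, and let $\zeta$ be a fixed plan. Let $k(w,w')\in[0,1]$ be symmetric, and also positive semidefinite in case (b) of Assumption 1. Then*
$$\mathbb E\big[k(W,W')\,e_r(W,W')\big]\le2\,\mathbb E\big[k(W,W')\,g_r(W,\zeta)\big].$$

*Proof.* In case (a), $D_r(w,w')\le\rho\,\ell_r(w,\zeta)+\rho\,\ell_r(w',\zeta)$. Taking $w'=w$ gives $g_r\ge0$. It follows that $e_r(w,w')\le g_r(w,\zeta)+g_r(w',\zeta)$, and symmetry gives the claim.

In case (b), let $\mu(w)=(\mathbb E[U_{r+y}\mid w_{\le r}])_y$. Use the semi-inner product
$$\langle u,v\rangle=\sum_{y\le H-r}p_y\,(u^y)^\top\Lambda_{r+y}v^y .$$
The bias–variance decomposition gives $g_r(w,\zeta)=\|\mu(w)-\zeta\|^2$ and $e_r(w,w')=\|\mu(w)-\mu(w')\|^2$. Hence
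$$2\,\mathbb E[k\,g_r(W,\zeta)]-\mathbb E[k\,e_r]=2\,\mathbb E\,\kappa(W,W'),\qquad \kappa(w,w')=k(w,w')\,\langle\mu(w)-\zeta,\mu(w')-\zeta\rangle .$$
The kernel $\kappa$ is a product of positive semidefinite kernels, so it is positive semidefinite. Its diagonal is integrable. Summing it over all pairs among $n$ i.i.d. copies gives
$$0\le n\,\mathbb E\,\kappa(W,W)+n(n-1)\,\mathbb E\,\kappa(W,W').$$
Letting $n\to\infty$ shows that $\mathbb E\,\kappa(W,W')\ge0$. □

Next, define a loss floor that does not depend on the system:
$$\Phi=\frac12\sum_t\mathbb P(\Delta>t)\,\mathbb E\,\delta_t\big(U_t(W),U_t(W')\big)+\sum_{r=0}^H\mathbb E\,\phi_r(W).$$
Here $W'$ is an independent continuation of $W_0$.

For a competing system $\pi$, let
$$\Gamma=\sum_{r=1}^H\mathbb E\,g_r(W,\zeta_r),\qquad \Theta=\mathbb E\sum_{i\ge1}\theta_{\tau_i}.$$
Split $\Gamma=\Gamma_{\rm busy}+\Gamma_{\rm free}$ according to the status of its worker at step $r$.

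**Lemma 3 (Cost of a competitor).** *Every system $\pi$ satisfies*
$$\Phi+\Gamma\le\rho\,\mathrm{Loss}(\pi),\qquad \Theta\le c\,\mathrm{Calls}(\pi)+\Gamma_{\rm busy}.\tag{1}$$

*Proof.* The prefill is a function of $W_0$ and the seed. Therefore $\frac12\mathbb E\,\delta_t(U_t(W),U_t(W'))\le\rho\,\mathbb E\,d_t(z^0_t,U_t)$. In case (a) this follows from the assumed inequality, and in case (b) from the bias–variance decomposition. Lemma 1 and $g_0\ge0$ now give the first inequality.

For the second, condition on a launch $\tau_i=s\ge1$ and on the information available then. Step $s+j$ is a busy step of this call exactly when $\Delta_i>j$. The plan there is $(z^i(y)_{s+j+y})_y$, which is fixed by the conditioning. The latency $\Delta_i$ is independent of the world. By Lemma 2 with $k\equiv1$, these steps have expected excess loss at least $b_s/2$. Thus $\Gamma_{\rm busy}\ge\frac12\mathbb E\sum_{i\ge1} b_{\tau_i}$. Now use $\theta_s\le c+b_s/2$. □

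We turn to systems that use the rollout generator. An *epoch* begins at a launch $s\ge0$ and ends at the next launch $T$. If there is no next launch, put $T=H+1$.

Call a meta policy *symmetric* if its launch probability at each free step $r$ is a symmetric function of $(W_{\le r},W'_{\le r})$. This function may also depend on $s$ and on auxiliary randomness that is independent of the world, the latencies and the generator's sampling noise.

Let $\mathcal G_s$ contain $W_{\le s}$, the system's past before the new sample is drawn, the auxiliary randomness and the latency of the new call. Given $\mathcal G_s$ and a launch at $s$, three facts hold:

- The worlds $W$ and $W'$ are independent continuations of $W_{\le s}$.
- The steps at which this call blocks the worker are fixed.
- The triples $(W,W',T)$ and $(W',W,T)$ have the same law.

Let $\widehat\Theta$ be the expected sum of $\theta_r$ over this system's launches $r\ge1$. Let $F$ be the expected sum of $e_r(W,W')$ over the free steps at which it waits.

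**Lemma 4 (Cost of the sampler).** *Under a symmetric meta policy, the rollout generator satisfies*
$$J\le2\Phi+\gamma\widehat\Theta+F.\tag{2}$$

*Proof.* Apply Lemma 1. Its startup term equals twice the first term of $\Phi$.

Fix an epoch starting at $s$ and a step $r$ with $s\le r\le H$, and condition on $\mathcal G_s$. The kernel $k(W,W')=\mathbb P(T>r\mid W,W')$ is symmetric and depends only on the histories up to $r$. On $\{T>r\}$ the plan is $(U_{r+y}(W'))_y$. Using symmetry, and then conditioning on both histories up to $r$, we obtain
$$\mathbb E\big[\mathbb 1\{T>r\}\,\ell_r(W,\zeta_r)\big]=\mathbb E[k\,D_r]\le\mathbb E[k\,e_r]+2\,\mathbb E[k\,\phi_r(W)].$$

The intervals $[s,T)$ partition $\{0,\dots,H\}$, so the last terms add up to $2\sum_r\mathbb E\,\phi_r(W)$. The score vanishes at $r=s$. The busy steps after a launch at $s\ge1$ contribute $b_s$ in expectation, and the remaining steps contribute $F$ in total. Finally, $c+b_s\le\gamma\theta_s$. □

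### C.2 Proof of Theorem 1

Fix a competitor $\pi$. Give it a seed and a latency sequence independent of ours, and include both in the auxiliary randomness. With these fixed, $\pi$ can be run on any world $w$. Let $n_r(w)$ indicate that it launches at step $r$.

In one of our epochs, define
$$\sigma=\min\{r>s:\ n_r(W)=1\text{ or }n_r(W')=1\},$$
with $\min\emptyset=\infty$. We use three properties of steps $r$ with $s<r\le H$ and $r<\sigma$.

- **(P1)** The competitor has the same plan in both worlds, and this plan is fixed by $\mathcal G_s$. Indeed, its last launch was at or before $s$.
- **(P2)** We have $r<s+G$, because the competitor obeys the deadline.
- **(P3)** If the latency is constant and our worker is free at $r$, then so is the competitor's. For $s\ge1$ this holds because $r\ge s+\Delta$. For $s=0$, the competitor has made only its prefill.

Put $\Gamma^\circ=\Gamma_{\rm free}$ for constant latency, and $\Gamma^\circ=\Gamma$ for random latency.

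**• Launches with $\sigma\le T$.** Since $\theta$ is nonincreasing,
$$\theta_T\,\mathbb 1\{\sigma\le T\le H\}\le\sum_{s<r\le\min\{T,H\}}\theta_r\big(n_r(W)+n_r(W')\big).$$
Under any symmetric meta policy, the two parts on the right have the same conditional expectation. The intervals $(s,T]$ of different epochs are disjoint. Hence
$$\mathbb E\sum_{\rm epochs}\theta_T\,\mathbb 1\{\sigma\le T\le H\}\le2\Theta.\tag{3}$$

**• Launches of Algorithm 1 with $T<\sigma$.** By (P2), these launches are not compulsory. Condition on $\mathcal G_s$, and call a step after $s$ free if the call launched at $s$ does not block it. For a free step $r\le H$, let
$$k_r(W,W')=\mathbb P(T\ge r,\ \sigma>r\mid W,W')=\mathbb 1\{\sigma>r\}\prod_{\substack{s<j<r\\ j\text{ free}}}\exp\big(-e_j(W,W')/\theta_j\big).$$

This kernel is symmetric. In case (b) it is also positive semidefinite, because each of its factors is. The indicator has the form $f(W)f(W')$. Each exponential is a Gaussian kernel in the forecast means, or a pointwise limit of such kernels when $\theta_j=0$.

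Now use $\theta(1-\exp(-x/\theta))\le x$, followed by (P1) and Lemma 2:
$$\begin{aligned}
\mathbb E\big[\theta_T\,\mathbb 1\{T<\sigma,\ T\le H\}\mid\mathcal G_s\big]
&\le\sum_{r\text{ free}}\mathbb E[k_r\,e_r\mid\mathcal G_s]\\
&\le2\sum_{r\text{ free}}\mathbb E\big[\mathbb 1\{r\le T,\ r<\sigma\}\,g_r(W,\zeta_r)\mid\mathcal G_s\big].
\end{aligned}$$
Here $\zeta_r$ is the competitor's plan in the real world. Each step is counted in at most one epoch, and $g_r\ge0$. With (P3), the total over epochs is at most $2\Gamma^\circ$. Adding (3) gives
$$\widehat\Theta\le2\Theta+2\Gamma^\circ.\tag{4}$$

**• Cost of Algorithm 1.** For $x\ge0$ we have $x\exp(-x/\theta)\le\theta(1-\exp(-x/\theta))$. At each free step, the expected contribution to $F$ is therefore at most the expected contribution to $\widehat\Theta$. Thus $F\le\widehat\Theta$. By (2), (4) and (1),
$$J\le2\Phi+2(\gamma+1)\big(c\,\mathrm{Calls}(\pi)+\Gamma_{\rm busy}+\Gamma^\circ\big).$$
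The sum $\Gamma_{\rm busy}+\Gamma^\circ$ equals $\Gamma$ for constant latency and is at most $2\Gamma$ in general. Since $\Phi+\Gamma\le\rho\,\mathrm{Loss}(\pi)$, taking the infimum over $\pi$ proves the first row of the table.

**• The best meta policy.** Consider the meta policy that simulates $\pi$ on both worlds and launches at the first free step $r\ge\sigma$. It is causal and symmetric. It meets the deadline by (P2), since step $s+G$ is free.

All its launches have $\sigma\le T$, so (3) gives $\widehat\Theta\le2\Theta$. It waits at a free step $r$ of the epoch exactly when $r<\sigma$. Lemma 2 with the kernel $\mathbb 1\{\sigma>r\}$, together with (P1) and (P3), gives $F\le2\Gamma^\circ$. Hence
$$J\le2\Phi+2\gamma\big(c\,\mathrm{Calls}(\pi)+\Gamma_{\rm busy}\big)+2\Gamma^\circ.\tag{5}$$
Combining (5) with (1) proves the second row. □

**Approximate scores.** Suppose Algorithm 1 uses a symmetric function $\hat e_r$ of the two histories, with $e_r/\alpha\le\hat e_r\le\alpha e_r$. Then $F\le\alpha\widehat\Theta$. In both cases of Assumption 1 we have the pointwise bound $e_r(w,w')\le2g_r(w,\zeta)+2g_r(w',\zeta)$. Using it in place of Lemma 2 gives $\widehat\Theta\le2\Theta+4\alpha\Gamma^\circ$. The final bounds therefore grow by a factor of at most $2\alpha^2$.

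### C.3 Proof of Theorem 2

Let $n=\lfloor H/m\rfloor$. Define $I_0=[0,2m)$ and $I_j=[(j+1)m,(j+2)m)$ for $1\le j\le n$, each intersected with $[0,H]$. These sets partition the horizon.

In the block problem, the history at step $j$ is $W_{\le jm}$, the action is $(a_t)_{t\in I_j}$, and the loss is the sum over $I_j$. The rest of $W$ is the unobserved coordinate. The latency is zero. Assumption 1 is inherited with the same $\rho$. The blocking cost vanishes, so Assumption 2 holds with $\theta=c$ and $\gamma=1$.

Every block system can be run on one worker with latency at most $m$. A launch at block step $j$ is made at time $jm$, and its chunk is used from time $(j+1)m$. The call has returned before the next decision.

Conversely, let $\pi$ have latency $2m-1$ and any number of workers. Every $t\in I_j$ satisfies $t-(2m-1)\le jm$. The actions of $\pi$ on $I_j$ therefore come from calls launched by time $jm$. Define a block system that launches at step $j\ge1$ if $\pi$ launched during $((j-1)m,jm]$. Its chunk is the sequence that $\pi$ would execute if it made no launch after $jm$. This block system has the same loss as $\pi$ and no more calls.

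Part 1 now follows from Theorem 1. For part 2, inequalities (5) and (1) give
$$\mathrm{Loss}+c\,\mathrm{Calls}\le2\rho\,\mathrm{Loss}(\pi)+2c\,\mathrm{Calls}(\pi)\qquad\text{for every }c\ge0 .$$
The meta policy in (5) does not depend on $c$. Take $c=0$, and then let $c\to\infty$. □

### C.4 Proof of Theorem 3

**Part 1: the instance.** Let $W_1,\dots,W_n$ be i.i.d. Bernoulli$(\varepsilon)$, and let the other coordinates be constant. Fix a constant latency $\Delta\in\{1,2\}$ and put $H=n+\Delta$. Set $U_{r+\Delta}=W_r$ for $1\le r\le n$, and $U_t=0$ for $t\le\Delta$. Let $p=2\varepsilon(1-\varepsilon)$ and $c=xp$, where $x\ge0$ and $x+\Delta-1>0$.

The score is $\mathbb 1\{W_r\ne W'_r\}$. The blocking costs are deterministic, nonincreasing and at most $b=(\Delta-1)p$. Assumption 2 holds with $\theta_r=c+b_r/2$ and
$$\gamma=\frac{x+\Delta-1}{x+(\Delta-1)/2}.$$
Taking $\Delta=1$ gives $\gamma=1$. Taking $\Delta=2$ gives every $\gamma\in(1,2]$, with $\gamma=2$ at $x=0$.

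**Part 1: a competitor.** Prefill zeros, and launch at each free step $r$ with $W_r=1$. The chunk equals 1 at time $r+\Delta$ and 0 elsewhere. Errors arise only from ones observed while the worker is busy. Therefore
$$J^\star\le n\varepsilon\big(c+(\Delta-1)\varepsilon\big).\tag{6}$$

**Part 1: the sampler.** Fix any meta policy, and discard its launches after time $n$. The action at time $r+\Delta$ comes from the last launch at or before $r$. It is wrong exactly when that sample has $W'_r\ne W_r$.

Consider an epoch from $s$ to $T$, with $T=n+1$ for the last epoch. Conditionally on the past before the sample is drawn, the mismatch indicators at steps $r>s$ are i.i.d. Bernoulli$(p)$. Extend them independently beyond $n$. Let $t_0<t_1<\cdots$ be the mismatch times at or after $s+\Delta$. The variables $X_0=t_0-s-\Delta+1$ and $X_j=t_j-t_{j-1}$ are i.i.d. geometric, with mean $1/p$ and variance at most $1/p^2$.

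Let $M$ count the times $t_j<T$. Put $a=c+b$, and take $\varepsilon$ small enough that $a\le1/2$. Since $T\le t_M$, we have pathwise
$$T-s\le\Delta+X_0+\frac M{ap}+Z,\qquad Z=\sup_{k\ge0}\sum_{j=1}^k\Big(X_j-\frac1{ap}\Big).$$
Kingman's inequality (Kingman, 1962) states that a random walk with i.i.d. increments of mean $-\mu<0$ and variance $v$ has expected supremum at most $v/(2\mu)$. It gives
$$\mathbb EZ\le\frac{a}{2p(1-a)}\le\frac ap .$$

Let $N=\mathrm{Calls}$, and let $\overline M$ be the expected sum of $M$ over epochs. The epoch lengths sum to $n+1$. Summing the pathwise bound, taking expectations and multiplying by $ap$ yields
$$apn\le(1+p\Delta+a)\big(a(N+1)+\overline M\big).$$

Each launch costs $c$. It also incurs expected loss $b$ at its busy steps, unless those steps extend past $n$, which happens for at most one launch. The mismatches counted by $M$ are additional losses. Thus $J\ge aN-a+\overline M$, and so
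$$J^\dagger\ge\frac{apn}{1+p\Delta+a}-2a .$$
Divide by the right side of (6). Let $n\to\infty$ and then $\varepsilon\to0$. Since $p/\varepsilon\to2$, the ratio tends to $2\gamma$.

**Part 2.** Let $\nu$ be uniform on $\{1,\dots,m\}\cup\{\infty\}$. Put $W_r=\mathbb 1\{\nu=r\}$, $U_t=\mathbb 1\{t=\nu+2m-2\}$ and $H=3m-2$. A system with latency at most $2m-2$ can prefill zeros and launch once, at time $\nu$. It has zero loss.

For the rollout generator with latency $m$, consider the event on which:

- the real world has $\nu=\infty$;
- the prefill imagines $\nu'=1$;
- if the first launch has $\tau_1\le m-1$, then its sample imagines $\nu'=\tau_1+1$.

Under every meta policy, this event has probability at least $(m+1)^{-3}$. On it, the prefill is wrong at time $2m-1$. That entry is overwritten only if $\tau_1\le m-1$. In that case the new chunk is wrong at time $\tau_1+2m-1\le H$, and no further chunk returns before time $\tau_1+2m$. In either case the loss is at least 1. □

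### C.5 Proof of Theorem 4

Work in the block problem of Appendix C.3, with steps $0,\dots,n$. By the reaction delay, the expert's block $j$ is a function of the history at step $j$. A new sample therefore has zero loss in its launch block, and each epoch has loss less than $c$. If $N$ is the random number of launches, then
$$J\le c+2c\,\mathbb E_PN.\tag{7}$$

Fix a block competitor $\pi$ with finite cost, and let $C$ be its realized total cost. Suppose first that the real world has law $\widehat P$. In each epoch, $W$ and $W'$ are then conditionally i.i.d., and $T$ is a symmetric function of them.

Let $cX$ and $cX'$ be the competitor's costs on steps $s<j\le\min\{T,n\}$ in the two worlds, using the same seed. We claim that $T\le n$ implies $X+X'\ge1$. If the competitor launches in either world during these steps, it pays $c$. Otherwise it executes the same actions in both worlds. By the triangle inequality, its two losses then sum to at least the accumulated distance, which is at least $c$.

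Put $\beta=\ln\frac2{1+e^{-\lambda}}$, the exponent familiar from weighted majority (Littlestone & Warmuth, 1994). Use symmetry and the inequality $u+v\le1+uv$ on $[0,1]^2$. Conditionally on the start of the epoch,
$$\mathbb E\,e^{\beta\mathbb 1\{T\le n\}-\lambda X}
=\mathbb E\Big[e^{\beta\mathbb 1\{T\le n\}}\,\frac{e^{-\lambda X}+e^{-\lambda X'}}2\Big]
\le\mathbb E\Big[e^{\beta\mathbb 1\{T\le n\}}\,\frac{1+e^{-\lambda(X+X')}}2\Big]\le1 .$$
The random variable on the left is determined when the next epoch starts, and the values of $cX$ sum to at most $C$. Multiplying over epochs gives
$$\mathbb E_{\widehat P}\exp(\beta N-\lambda C/c)\le1 .$$

Now change the law of the real world to $P$, keeping the laws of all seeds fixed. The KL divergence between the two joint laws is $\mathrm{KL}(P\|\widehat P)$. The variational inequality $\mathbb E_Pf\le\mathrm{KL}(P\|\widehat P)+\ln\mathbb E_{\widehat P}e^f$ yields
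$$\beta\,\mathbb E_PN\le\lambda J(\pi)/c+\mathrm{KL}(P\|\widehat P).$$
Finally, $\beta=\lambda/2-\ln\cosh(\lambda/2)\ge\frac\lambda2(1-\lambda/4)$. Substitute into (7) and take the infimum over $\pi$. □

## D PROOFS FOR SECTION 6

*Proof of Corollary 1.* Completing the square with the Riccati equation shows that regret equals $\mathbb E\sum_{t=0}^H\|u_t+Kx_t\|_\Lambda^2$. Decompose $x_t=x_t^u+x_t^w$, where
$$x^u_t=\sum_{k=0}^{t-1}A^{t-1-k}Bu_k,\qquad x^w_t=A^tx_0+\sum_{k=1}^tA^{t-k}w_k .$$
Take $W_0=x_0$ and $W_t=w_t$, and define
$$a_t=u_t+Kx_t^u,\qquad U_t=-Kx^w_t .$$
Then $u_t+Kx_t=a_t-U_t$, so regret is a quadratic tracking loss with an exogenous target.

The map $u\mapsto a$ is a causal bijection with a causal inverse, and it involves no disturbance. At a launch, for each possible return time, all inputs before that time are already executed or in the buffer. Chunks in the two coordinate systems therefore determine each other. Observing states is equivalent to observing disturbances. The two problems thus have the same systems and the same costs.

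The choice $a_t=U_t(W')$ means $u_t=-Kx'_t$, where $x'_t=x^u_t+x^w_t(W')$. This is the simulation described in Section 6.1.

The forecast means are $\mathbb E[U_{r+y}\mid W_{\le r}]=-KA^yx^w_r$, which gives the stated score. Given $W_{\le s}$, the difference $x^w_{s+j}(W)-x^w_{s+j}(W')$ has mean zero and covariance $2\Sigma_j$. Hence
$$b_s=2\sum_{j\ge1}\mathbb P(\Delta>j)\operatorname{tr}(M_{s+j}\Sigma_j).$$
This is deterministic, and it is nonincreasing because $M_{r+1}\preceq M_r$. Theorem 1 applies with $\gamma=2$ and $\rho=1$.

For sharpness, use the instance of Theorem 3(1) with $\Delta=2$ and $c=0$. Replace each Bernoulli variable $W_r$ by $w_r=W_r-\varepsilon$, which only translates the targets by known constants, and continue the i.i.d. sequence beyond $n$. Take the state $x_t=(w_t,w_{t-1},w_{t-2},y_t)$, with $x_0=0$ and $y_{t+1}=u_t-w_{t-2}$. Let $R=0$ and $x^\top Qx=x^\top Sx=y^2$. The Riccati equation holds with $\Lambda=1$. Regret is $\mathbb E\sum_t(u_t-w_{t-2})^2$, which is the loss of that instance. □

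*Proof of Corollary 2.* Let $W$ be the state trajectory under the expert, let $U_t$ be the expert's action, and take the metric $d_t(a,u)=\mathbb 1\{a\ne u\}$. A system can be run in the MDP or as a tracker of $W$. By induction on time, the two runs have the same law up to and including the first action that differs from the expert's. The system therefore reproduces the expert almost surely if and only if its tracking loss is zero. Apply Theorem 2(2). □
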